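\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Exact Tolerance Conditions for Approximate Inverse Iteration
With and Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of approximate inverse iteration assumes that the
minimum eigenvalue is isolated and that the relative errors of the
corrections, measured in the energy norm, stay below a constant less than
one. We determine how far each assumption can be relaxed when the other is
kept. For tolerances $\eta_k$ with $\sup\eta_k<1$ and a minimum eigenvalue
that need not be isolated, the answer is given by a series formed from the
tolerances and the spectrum. If it converges, the iterates tend to a ground
state from every start within a positive angle of the eigenspace. If it
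diverges, errors within the tolerances can prevent this from every start
that is not an eigenvector. For a constant positive tolerance, isolation is
therefore necessary. If the spectrum contains an interval beginning at the
eigenvalue and the tolerances are nonincreasing, the condition reads
$\sum\eta_k^2/k<\infty$. For an isolated multiple eigenvalue, an initial
Rayleigh quotient below the rest of the spectrum, and tolerances that may
approach one, convergence of the iterates is guaranteed if and only if the
Knyazev--Neymeyr bounds for the eigenvalue errors are summable.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Approximate inverse iteration computes the minimum eigenvalue of a
selfadjoint elliptic operator by means of corrections that solve a linear
equation only up to a relative tolerance. Its theory goes back to D'yakonov
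and Orekhov \cite{DO}. For matrices, the best possible convergence factor
was found by Neymeyr \cite{N} and by Knyazev and Neymeyr \cite{KN}; see
also \cite{AKNOZ}. Rohwedder, Schneider, and Zeiser \cite{RSZ} studied a
perturbed iteration for operators. Yserentant \cite{Y} admits an essential
spectrum and corrections of arbitrary origin, and proves that the iterates
themselves converge, even if the eigenvalue is multiple. He assumes that
the eigenvalue is isolated, that the initial Rayleigh quotient lies in the
gap above it, and that the tolerance is a fixed number less than one. For
matrices, a fixed preconditioner, and suitable step sizes, Alimisis,
Kressner, Shao, and Vandereycken \cite{AKSV} have since replaced the
condition on the Rayleigh quotient by one on the initial angle. All these
results are set in the presence of a spectral gap. Exact inverse iteration
needs none: by the spectral theorem, it converges to a ground state from
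every start that is not orthogonal to the eigenspace. The gap can indeed be
missing in the electronic Schr\"odinger equation. The two-electron atom at
the critical nuclear charge has a ground state at the bottom of its
essential spectrum \cite{HHS}.

In this note we ask which sequences of tolerances $\eta_k$ preserve the
convergence of the iterates. For $\sup\eta_k<1$, Theorems~\ref{thm3.1}
and~\ref{thm4.1} give a condition that is necessary and sufficient for
guaranteed local convergence, for each individual problem that has a ground
state. It shows that with a constant positive tolerance there is no problem
at all in which the isolation assumed in \cite{Y} can be dispensed with.
Very little decay restores convergence, however. Tolerances below one that
behave like $(\log k)^{-\alpha}$ suffice for every problem if $\alpha>1/2$,
and the eigenvalue error is then $o(1/k)$. They do not suffice if
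$\alpha\leq 1/2$ and the spectrum contains an interval that begins at the
eigenvalue. Theorem~\ref{thm5.1} settles the opposite situation, in which
the eigenvalue is isolated and multiple and the tolerances may approach
one. When both assumptions are dropped at once, we obtain only a necessary
condition. Our examples use errors that correspond to a different
preconditioner in each step, and make no statement about a fixed one.

A similar question is familiar from the proximal point method, where the
classical requirement is that the tolerances be summable \cite{R}, and
where a constant relative tolerance calls for an additional projection step
\cite{SS,GIS}. Two ideas in our proofs have predecessors in other fields.
Lemma~\ref{lm3.2} is a discrete relative of the weighted maximal regularity
estimates for parabolic equations \cite{AA}, with a weight that is here
built from the spectrum and the tolerances. Lemma~\ref{lm4.1} distributes a
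vector over geometrically spaced points of the spectrum, as Gupta,
Balakrishnan, and Ramdas \cite{GBR} do to obtain long paths for gradient
descent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Approximate inverse iteration with variable tolerances}

Throughout, $H$ is a real Hilbert space with inner product $a(u,v)$ and
energy norm $\|u\|$. Orthogonality, selfadjointness, and convergence refer
to these. A second inner product $(u,v)$, with norm $\|u\|_0$, defines the
Rayleigh quotient $\lambda(u)=a(u,u)/(u,u)$. We suppose only that its
infimum $\lambda_1$ is positive and is attained. The eigenspace $E_1$ for
$\lambda_1$ may have any dimension. We write $P$ for the orthogonal
projection onto $E_1$ and set $Q=I-P$.

Let tolerances $0\leq\eta_k<1$, $k=0,1,\ldots$, and a start $u_0$ with
$\|u_0\|_0=1$ be given. In step $k$, the exact correction $w_k$ is
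defined by
\begin{equation}\label{eq2.1}
a(w_k,\chi)=a(u_k,\chi)-\lambda(u_k)(u_k,\chi),\quad\chi\in H,
\end{equation}
and the next iterate is
\begin{equation}\label{eq2.2}
u_{k+1}=\frac{u_k-v_k}{\|u_k-v_k\|_0},\qquad
\|v_k-w_k\|\leq\eta_k\|w_k\|.
\end{equation}
Every sequence $(u_k)$ that arises in this way is called
\emph{admissible}. For constant $\eta_k$, this is the method of \cite{Y}.

Define $G$ by $a(Gu,\chi)=(u,\chi)$ and let $B=I-\lambda_1G$. The operator
$B$ is selfadjoint, its spectrum $\Sigma$ lies in $[0,1]$, its kernel is
$E_1$, and $I-B$ is injective. A point $\lambda$ in the spectrum of the
eigenvalue problem corresponds to the point $1-\lambda_1/\lambda$ of
$\Sigma$. The \emph{component} of a vector in a set of real numbers is its
image under the associated spectral projection of $B$, and a vector is
\emph{supported} in the set if it equals this component. When we argue
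pointwise, we identify $H$ with an $L_2$-space on which $B$ is
multiplication by a function $t$ with values in $\Sigma$. For $x\neq 0$, let
\[
\beta(x)=\frac{a(Bx,x)}{\|x\|^2}=1-\frac{\lambda_1}{\lambda(x)},\qquad
r(x)=\min_{0\leq s\leq 1}\|(B-s)x\|.
\]
The minimum is attained at $s=\beta(x)$. It vanishes only for
eigenvectors, and it does not increase when $x$ is replaced by one of its
components.

With $\beta_k=\beta(u_k)$, equation (\ref{eq2.1}) says that
$(1-\beta_k)w_k=(B-\beta_k)u_k$. Hence
\[
(1-\beta_k)(u_k-v_k)=(I-B)u_k+(1-\beta_k)(w_k-v_k).
\]
The admissible sequences are therefore exactly the normed versions of the
sequences with $x_0=u_0$ and
\begin{equation}\label{eq2.3}
x_{k+1}=(I-B)x_k+f_k,\qquad\|f_k\|\leq\eta_k\,r(x_k).
\end{equation}
This is the ball of possible iterates known from \cite{N,KN}. No $x_k$
vanishes, because $r(x)\leq\|(I-B)x\|$. Moreover, $r(x)\leq\|Bx\|$ allows
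us to write
\begin{equation}\label{eq2.4}
f_k=\eta_kh_k,\qquad\|h_k\|\leq\|Bx_k\|.
\end{equation}
The Rayleigh quotients never increase. Indeed, $D=I-\lambda(u_k)G$
satisfies $D\leq I$, $Du_k=w_k$, and $a(w_k,u_k)=0$, so that
\[
a(D(u_k-v_k),u_k-v_k)\leq\|v_k-w_k\|^2-\|w_k\|^2\leq 0.
\]

Our criterion involves the Abel means of the tolerances,
\[
m(t)=t\sum_{k=0}^\infty\eta_k(1-t)^k,\qquad 0<t\leq 1.
\]
Let $m_j$ be the maximum of $m$ on $\Sigma_j=\Sigma\cap[2^{-j-1},2^{-j}]$,
with $m_j=0$ if $\Sigma_j$ is empty, and set
\begin{equation}\label{eq2.5}
W=\sum_{j=0}^\infty m_j^2.
\end{equation}
We shall also need the functions
\[
\sigma_k(t)=1-(1-\eta_k)\,t,\qquad\pi_k(t)=\prod_{i<k}\sigma_i(t),
\]
which are nonincreasing on $[0,1]$ and satisfy $\pi_k(t)\geq(1-t)^k$. As
$\sigma_k(t)$ is the sum of $1-t$ and $t\eta_k$, the Cauchy--Schwarz
inequality gives, for real $z$ and $h$,
\begin{equation}\label{eq2.6}
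\big((1-t)z+t\eta_kh\big)^2\leq\sigma_k(t)\big((1-t)z^2+t\eta_kh^2\big).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convergence without a spectral gap}

In this section we assume that $\eta=\sup\eta_k<1$ and that $W$ is finite.
Our aim is to show that the errors $f_k$ in (\ref{eq2.3}) are summable,
although the tolerances need not be. The difficulty is that every error
changes the later residuals, and with them the size of the errors that are
permitted later. The constants that will appear are
\begin{equation}\label{eq3.1}
T=\frac{2}{1-\eta},\quad c_0=\frac{4^{T+1}}{1-\sqrt{\eta}},\quad
R=\frac{2W+\eta^2}{1-\eta},\quad\Gamma=2c_0\sqrt{R}\,\exp(4c_0^2R).
\end{equation}
We make no attempt to optimize them. In the first two lemmas we suppose
that $\eta>0$. Let $\Sigma^*=(\Sigma\setminus\{0\})\cup\{1/2\}$ and
\[
\rho_k=\sup_{t\in\Sigma^*}\,t\,m(t)\,\pi_k(t).
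\]
These weights are positive, since $m(1/2)>0$.

\begin{lemma}\label{lm3.1}
For all $t\in\Sigma^*$, the weights satisfy
\begin{gather}
\sum_{k=0}^\infty\eta_k\rho_k\leq R,\label{eq3.2}\\
\sum_{k=0}^\infty\frac{\eta_k}{\rho_k}\,t^2(1-t)^{2k}\leq 1,\label{eq3.3}\\
\rho_{k+1}\geq\sigma_k(t)\,\rho_k\quad\text{if }kt\geq T.\label{eq3.4}
\end{gather}
\end{lemma}

\begin{proof}
The differences $d_k=\pi_k(t)-(1-t)^k$ are nonnegative and summable, with
$d_0=0$ and
\[
d_{k+1}=\sigma_k(t)d_k+\eta_kt(1-t)^k
\leq\big(1-(1-\eta)t\big)d_k+\eta_kt(1-t)^k.
\]
Summation gives $(1-\eta)\,t\sum d_k\leq m(t)$, and therefore
\[
t\sum_{k=0}^\infty\eta_k\pi_k(t)\leq m(t)+\eta\,t\sum_{k=0}^\infty d_k
\leq\frac{m(t)}{1-\eta}.
\]
For nonempty $\Sigma_j$, let $t_j=\min\Sigma_j$. Summing over these $j$,
we have
\[
\rho_k\leq\tfrac12\,m(\tfrac12)\,\pi_k(\tfrac12)
+\sum_j2t_j\,m_j\,\pi_k(t_j).
\]
As $m(1/2)\leq\eta$ and $m(t_j)\leq m_j$, the last two estimates yield
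(\ref{eq3.2}).

If $m(t)>0$, then (\ref{eq3.3}) follows from $\rho_k\geq t\,m(t)(1-t)^k$
and the definition of $m(t)$. If $m(t)=0$, all terms in (\ref{eq3.3})
vanish.

Finally, let $kt\geq T$ and $t\leq s\leq 1$. Because $m(s)/s$ is
nonincreasing,
\[
s\,m(s)\leq(s/t)^2\,t\,m(t)\leq e^{2(s-t)/t}\,t\,m(t).
\]
Moreover, $\sigma_i(s)\leq\sigma_i(t)\big(1-(1-\eta)(s-t)\big)$, so that
\[
\pi_k(s)\leq e^{-k(1-\eta)(s-t)}\pi_k(t)\leq e^{-2(s-t)/t}\pi_k(t).
\]
Thus $s\,m(s)\pi_k(s)\leq t\,m(t)\pi_k(t)$. The supremum that defines
$\rho_k$ can hence be restricted to the points $s\leq t$ of $\Sigma^*$.
At these points $\sigma_k(s)\geq\sigma_k(t)$, which proves (\ref{eq3.4}).
\end{proof}

For a sequence (\ref{eq2.3}), we now compare the two quantities
\[
X_n=\|Qx_0\|+\sum_{k<n}\eta_k\|Bx_k\|,\qquad
Y_n=\bigg(\sum_{k\leq n}\frac{\eta_k}{\rho_k}\,\|Bx_k\|^2\bigg)^{1/2}.
\]

\begin{lemma}\label{lm3.2}
For all $n\geq 0$, the estimate $Y_n\leq c_0X_n$ holds.
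\end{lemma}

\begin{proof}
For a sequence $g=(g_k)$ in $H$, define the seminorm $|g|_n$ by
\[
|g|_n^2=\sum_{k\leq n}\frac{\eta_k}{\rho_k}\,\|g_k\|^2.
\]
Let $\Pi_k$ be the spectral projection of $B$ for the set of all $t$ with
$kt\geq T$. By (\ref{eq2.3}), $Bx_k=y_k+z_k$, where $z_0=0$ and
\begin{align*}
z_{k+1}&=(I-B)z_k+B\Pi_kf_k,\\
y_k&=B(I-B)^kQx_0+\sum_{i<k}B(I-B)^{k-1-i}(I-\Pi_i)f_i.
\end{align*}

We estimate $z$ pointwise. Where $kt\geq T$, (\ref{eq2.4}),
(\ref{eq2.6}), and (\ref{eq3.4}) give
\[
\frac{z_{k+1}^2}{\rho_{k+1}}\leq\frac{(1-t)z_k^2+t\eta_kh_k^2}{\rho_k}.
\]
Where $kt<T$, the same is true because $z_{k+1}$ vanishes there. We sum
over $k\leq n$ and cancel the factor $t$, noting that all $z_k$ vanish
where $t=0$. Integration then leads to
\[
\sum_{k\leq n}\frac{\|z_k\|^2}{\rho_k}
\leq\sum_{k\leq n}\frac{\eta_k}{\rho_k}\,\|h_k\|^2\leq Y_n^2.
\]
Consequently $|z|_n\leq\sqrt{\eta}\,Y_n$.

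By (\ref{eq3.3}), the first term of $y$ has seminorm at most $\|Qx_0\|$.
The term that stems from $f_i$ involves only points $t\in\Sigma$ with
$t>0$ and $it<T$. For such a point, $s=\min\{t,1/2\}$ belongs to
$\Sigma^*$. Since $1-s\geq 4^{-s}$, we get for $k>i$
\[
t(1-t)^{k-1-i}\leq 2s(1-s)^{k-1-i}\leq 2\cdot 4^{(i+1)s}s(1-s)^k
\leq 4^{T+1}s(1-s)^k.
\]
Again by (\ref{eq3.3}), this term has seminorm at most $4^{T+1}\|f_i\|$.
Only indices $i<n$ contribute. Altogether,
$Y_n\leq|y|_n+|z|_n\leq 4^{T+1}X_n+\sqrt{\eta}\,Y_n$.
\end{proof}

\begin{lemma}\label{lm3.3}
The errors in {\rm(\ref{eq2.3})} satisfy
\[
\sum_{k=0}^\infty\|f_k\|\leq\Gamma\,\|Qx_0\|.
\]
\end{lemma}

\begin{proof}
If $\eta=0$ or $Qx_0=0$, all $f_k$ vanish. Otherwise, let $l<n$ and let
$\Delta$ be the sum of the $\eta_k\rho_k$ over $l\leq k<n$. The
Cauchy--Schwarz inequality and Lemma~\ref{lm3.2} show that
\begin{equation}\label{eq3.5}
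X_n-X_l\leq\sqrt{\Delta}\;Y_{n-1}\leq c_0\sqrt{\Delta}\,X_{n-1}.
\end{equation}
Suppose that $n$ is the first index with $X_n>2X_l$. Then
$2<X_n/X_l\leq 1+2c_0\sqrt{\Delta}$. Hence $2c_0\sqrt{\Delta}>1$, and
\[
X_n\leq(1+4c_0^2\Delta)X_l\leq\exp(4c_0^2\Delta)X_l.
\]
We apply this successively, beginning with $l=0$, for as long as such an
$n$ exists. By (\ref{eq3.2}), all $X_n$ are then bounded by
$2\exp(4c_0^2R)X_0$. Inserting this bound into (\ref{eq3.5}) with $l=0$
gives $X_n-X_0\leq\Gamma X_0$, and the claim follows from (\ref{eq2.4}).
\end{proof}

\begin{theorem}\label{thm3.1}
Let $\sup\eta_k<1$ and $W<\infty$, and let $\Gamma$ be the constant
{\rm(\ref{eq3.1})}, which depends only on these two numbers. If
$\Gamma\|Qu_0\|<\|Pu_0\|$, every admissible sequence converges in the
energy norm to an eigenvector for $\lambda_1$, and
\begin{equation}\label{eq3.6}
\sum_{k=0}^\infty\frac{\lambda(u_k)-\lambda_1}{\lambda(u_k)}\leq
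\bigg(\frac{(1+\Gamma)\|Qu_0\|}{\|Pu_0\|-\Gamma\|Qu_0\|}\bigg)^2.
\end{equation}
\end{theorem}

\begin{proof}
The contractions $(I-B)^k$ converge strongly to $P$. By Lemma~\ref{lm3.3}
and dominated convergence, the vectors
\[
x_k=(I-B)^ku_0+\sum_{i<k}(I-B)^{k-1-i}f_i
\]
converge to $Pu_0+\sum Pf_i\in E_1$. This limit is not zero, since
\[
\|x_k\|\geq\|Px_k\|\geq\|Pu_0\|-\Gamma\|Qu_0\|.
\]
The normed vectors $u_k$ thus converge as well. As
$\sum_kt(1-t)^{2k}\leq 1$ on $[0,1]$, the same representation and the
triangle inequality give
\[
\bigg(\sum_{k=0}^\infty a(Bx_k,x_k)\bigg)^{1/2}
\leq\|Qu_0\|+\sum_{i=0}^\infty\|f_i\|\leq(1+\Gamma)\|Qu_0\|.
\]
Together with the lower bound for $\|x_k\|$, this is (\ref{eq3.6}).
\end{proof}

The terms in (\ref{eq3.6}) are nonincreasing. The one with index $k$ is
therefore at most the right hand side divided by $k+1$, and
$\lambda(u_k)-\lambda_1=o(1/k)$. If all tolerances are multiplied by a
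factor that tends to zero, then $\Gamma$ tends to zero too. Each start
with $Pu_0\neq 0$ is thus covered once this factor is small enough.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Loss of the ground state}

We turn to the case $W=\infty$. Then infinitely many $\Sigma_j$ are
nonempty, so that $0$ is an accumulation point of $\Sigma$. We first show
that an arbitrarily small vector can produce residuals that permit an
arbitrarily large total error.

\begin{lemma}\label{lm4.1}
Let $W=\infty$, $n\geq 0$, and $\tau>0$. Then the sums
\[
\sum_{k=n}^\infty\eta_k\,r\big((I-B)^{k-n}y\big)
\]
have no finite upper bound as $y$ ranges over the unit vectors that are
supported in compact subsets of $(0,\tau)$.
\end{lemma}

\begin{proof}
The Abel means of $\eta_n,\eta_{n+1},\ldots$ are at least $m(t)-nt$, so
that (\ref{eq2.5}) also diverges for this shifted sequence. We may thus
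assume $n=0$. The series (\ref{eq2.5}) diverges along one residue class of
$j$ modulo $5$. Taking maximum points of $m$ in the nonempty $\Sigma_j$ of
this class and omitting finitely many, we obtain points
$s_1,s_2,\ldots$ of $\Sigma$ with
\[
s_1<\min\{\tau,1/2\},\qquad 0<s_{j+1}\leq s_j/16,\qquad
\sum_jm(s_j)^2=\infty.
\]
Fix $N$ and put, for $j=1,\ldots,N$,
\[
S^2=\sum_{i=1}^Nm(s_i)^2,\qquad c_j=\sum_{i=1}^N2^{-|i-j|}m(s_i),\qquad
g_j(k)=s_j(1-s_j)^k.
\]
Then $c_j\geq m(s_j)$, neighboring $c_j$ differ at most by a factor $2$,
and $\sum c_j^2\leq 9S^2$ by Young's inequality for convolutions.

For given $k$, let $l$ be the number of indices $j\leq N$ with $ks_j>1$.
If $j>l$, then $g_j(k)\geq 4^{-ks_j}s_j\geq s_j/4$ and hence
$g_{j+1}(k)\leq g_j(k)/4$. If $j<l$, then, with $q=s_j/s_{j+1}\geq 16$,
\[
\frac{g_j(k)}{g_{j+1}(k)}\leq q\,e^{-k(s_j-s_{j+1})}\leq q\,e^{1-q}
\leq\frac14.
\]
The products $c_jg_j(k)$ are therefore at least halved with each step
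downward from $j=l$ and with each step upward from $j=l+1$. Their sum is
at most four times their maximum, and so
\begin{equation}\label{eq4.1}
\sum_{k=0}^\infty\eta_k\max_j\,c_jg_j(k)
\geq\frac14\sum_{j=1}^Nc_j\,m(s_j)\geq\frac{S^2}{4}.
\end{equation}

Now choose $L>N$ and unit vectors $e_1,\ldots,e_N,e_L$ that are supported
in disjoint compact intervals in $(0,\tau)$ around $s_1,\ldots,s_N,s_L$.
The vector
\[
y=3S\,e_L+\sum_{j=1}^Nc_je_j
\]
has norm at most $3\sqrt{2}\,S$. Let $L$ tend to infinity and the lengths
of the intervals to zero. For each $k$, and uniformly in $0\leq s\leq 1$,
\[
\|(B-s)(I-B)^ky\|^2\;\to\;
9S^2s^2+\sum_{j=1}^Nc_j^2(1-s_j)^{2k}(s_j-s)^2.
\]
Since $9S^2\geq c_j^2$ and $s^2+(s_j-s)^2\geq s_j^2/2$, this limit is at
least $c_j^2g_j(k)^2/2$ for every $j$. By (\ref{eq4.1}) and Fatou's lemma,
\[
\liminf\;\frac{1}{\|y\|}\sum_{k=0}^\infty\eta_k\,r\big((I-B)^ky\big)
\geq\frac{S}{24}.
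\]
As $r$ is positively homogeneous and $S\to\infty$ with $N$, the lemma
follows.
\end{proof}

\begin{theorem}\label{thm4.1}
Let $W=\infty$, and let $u_0$ be any start that is not an eigenvector.
Then each of the following occurs for some admissible sequence that begins
with $u_0$ and has only finitely many inexact steps:
\begin{itemize}
\item[\rm(a)] the Rayleigh quotients tend to a limit greater than
$\lambda_1$;
\item[\rm(b)] the Rayleigh quotients tend to $\lambda_1$, but the iterates
tend weakly to zero.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $n\geq 1$ with $\eta_{n-1}>0$ and perform the first $n-1$ steps
exactly. Because $I-B$ is injective, $x_{n-1}$ is not an eigenvector, and
$\varepsilon=\eta_{n-1}r(x_{n-1})$ is positive. Every vector within
distance $\varepsilon$ of $x=(I-B)^nu_0$ can serve as $x_n$.

Take $\tau\in(0,1)$ so small that the component of $x$ in $(0,\tau)$ has
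norm at most $\varepsilon/3$. Let $p=Px$ and let $z$ be the component of
$x$ in $[\tau,1]$. Lemma~\ref{lm4.1} provides a vector $y$ of norm
$\varepsilon/3$, supported in $[\tau',\tau)$ for some $\tau'>0$, with
\begin{equation}\label{eq4.2}
\sum_{k=n}^\infty\eta_k\,r\big((I-B)^{k-n}y\big)>\|p\|.
\end{equation}
For (a), let $y'=0$. For (b), let $y'$ be a vector of norm at most
$\varepsilon/3$ that is supported in $(0,\tau')$ and has a nonzero
component in every interval $(0,s)$. It exists because $0$ is an
accumulation point of $\Sigma$. We set
\[
x_n=p+y'+y+z.
\]
For $k\geq n$, let $f_k$ be the nonpositive multiple of $p$ of norm
$\min\{\|Px_k\|,\eta_kr(x_k)\}$. Then
\[
Qx_k=(I-B)^{k-n}(y'+y+z),\qquad r(x_k)\geq r\big((I-B)^{k-n}y\big),
\]
the latter because $(I-B)^{k-n}y$ is a component of $x_k$. By
(\ref{eq4.2}), $Px_k=0$ and $f_k=0$ from some index on.

If $y'=0$, the $x_k$ are from then on supported in $[\tau',1]$. Thus
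$\beta(x_k)\geq\tau'$, which proves (a). In the other case, let $0<s<1$.
The component of $x_k$ in $[s,1]$ has norm $O((1-s)^k)$, whereas $\|x_k\|$
is at least a positive multiple of $(1-s/2)^k$. As the norms $\|u_k\|$
are bounded, the component of $u_k$ in $[s,1]$ tends to zero for every
such $s$. Hence $\beta(u_k)\to 0$, and every weak accumulation point of
the $u_k$ lies in $E_1$. It is also orthogonal to $E_1$ and therefore
zero. This proves (b).
\end{proof}

For $\sup\eta_k<1$, Theorems~\ref{thm3.1} and~\ref{thm4.1} form a complete
alternative. Either convergence to a ground state is guaranteed on a whole
cone around $E_1$, or it is guaranteed for no start outside $E_1$. For a
constant tolerance $\eta>0$ we have $m(t)=\eta$, and $W$ is $\eta^2$ times
the number of nonempty sets $\Sigma_j$. The first case then occurs if and
only if $\lambda_1$ is an isolated point of the spectrum, whatever its
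multiplicity.

If the spectrum fills an interval above $\lambda_1$, the criterion can be
expressed by the arithmetic means
$\bar\eta_k=(\eta_0+\cdots+\eta_{k-1})/k$.

\begin{theorem}\label{thm4.2}
Let $\sup\eta_k<1$. If
\begin{equation}\label{eq4.3}
\sum_{k=1}^\infty\frac{\bar\eta_k^{\,2}}{k}<\infty,
\end{equation}
then Theorem~{\rm\ref{thm3.1}} applies to every problem of the kind
described in Section~2, and $\Gamma$ has a bound that depends only on the
tolerances. If {\rm(\ref{eq4.3})} fails, Theorem~{\rm\ref{thm4.1}} applies
whenever all but finitely many $\Sigma_j$ are nonempty, in particular
whenever the spectrum contains an interval
$[\lambda_1,\lambda_1+\varepsilon]$ with $\varepsilon>0$. For
nonincreasing tolerances, {\rm(\ref{eq4.3})} is equivalent to
$\sum_{k\geq 1}\eta_k^2/k<\infty$.
\end{theorem}

\begin{proof}
Let $b_j=\bar\eta_{2^j}$. For $2^j\leq k<2^{j+1}$ we have
$b_j/2\leq\bar\eta_k\leq 2b_{j+1}$, so that (\ref{eq4.3}) is equivalent to
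$\sum b_j^2<\infty$. Let $2^{-j-1}\leq t\leq 2^{-j}$. Splitting the sum
that defines $m(t)$ at the indices $2^j,2^{j+1},\ldots$ gives
\[
m(t)\leq b_j+\sum_{i=1}^\infty 2^i\exp(-2^{i-2})\,b_{j+i}.
\]
Hence $W\leq C\sum b_j^2$ with an absolute constant $C$. For $j\geq 1$,
the terms with $k<2^j$ alone give $m(t)\geq b_j/8$, which proves the
second assertion. For nonincreasing tolerances, $\bar\eta_k\geq\eta_k$.
Conversely, the Cauchy--Schwarz inequality yields
\[
\sum_{k=1}^\infty\frac{\bar\eta_k^{\,2}}{k}
\leq\sum_{i=0}^\infty\eta_i^2\sum_{k>i}\frac{1}{k^2}
\leq 2\sum_{i=0}^\infty\frac{\eta_i^2}{i+1}.\qedhere
\]
\end{proof}

Tolerances that behave like $(\log k)^{-\alpha}$ satisfy (\ref{eq4.3})
exactly if $\alpha>1/2$. A solver for (\ref{eq2.1}) that reduces the
energy norm of the error by a fixed factor per step thus needs only
$O(\log\log k)$ inner steps in the outer step $k$.

Condition (\ref{eq4.3}) also matters for matrices. Suppose that it fails,
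and let $B$ be diagonal with the simple eigenvalues $0$ and $2^{-j}$,
$j\geq 1$. The vectors $y$ in Lemma~\ref{lm4.1} are then finite
combinations of eigenvectors. Starting from $p+y$, with $0\neq p\in E_1$
and $y$ arbitrarily small, the errors chosen in the proof of
Theorem~\ref{thm4.1} remove $p$ without leaving a finite dimensional
invariant subspace. For $\sup\eta_k<1$, there is therefore a positive
initial angle that guarantees convergence to a ground state for all
positive definite matrices if and only if (\ref{eq4.3}) holds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Tolerances that approach one}

We now allow $\sup\eta_k=1$ and assume instead that $\lambda_1$ is
isolated and $E_1\neq H$. Let $\lambda_2$ be the next point of the
spectrum and $\delta=1-\lambda_1/\lambda_2$ the least positive point of
$\Sigma$. If $\lambda(u_0)<\lambda_2$, the estimate of Knyazev and Neymeyr
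reads
\begin{equation}\label{eq5.1}
\frac{\beta_{k+1}}{\delta-\beta_{k+1}}\leq
\sigma_k(\delta)^2\,\frac{\beta_k}{\delta-\beta_k}.
\end{equation}
It is proved in \cite{KN} and \cite[Theorem 2.1]{AKNOZ} for finite
dimensional $H$. The latter version admits eigenvalues of any multiplicity
and all corrections with $w_k-v_k=Mw_k$, where $M$ is a linear operator of
energy norm at most $\eta_k$. A suitable $M$ of rank at most one exists
for every $v_k$ as in (\ref{eq2.2}). To pass to general $H$, restrict both
inner products to the span of the images of $u_k$, $v_k$, and $w_k$ under
$P$ and $Q$. This does not change the step. The restricted problem has the
eigenvalue $\lambda_1$ and no other eigenvalue below $\lambda_2$. After
adjoining one orthogonal direction with the eigenvalue $\lambda_2$, the
finite dimensional result gives (\ref{eq5.1}). Consequently
\begin{equation}\label{eq5.2}
\beta_k\leq C\,\pi_k(\delta)^2,\qquad C=\frac{\delta\beta_0}{\delta-\beta_0}.
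\end{equation}
The Rayleigh quotients thus tend to $\lambda_1$ as soon as
$\sum(1-\eta_k)=\infty$. If $\lambda_1$ is multiple, the iterates can
nevertheless keep moving along $E_1$. The next lemma bounds this motion.

\begin{lemma}\label{lm5.1}
Every sequence {\rm(\ref{eq2.3})} satisfies
\[
a(Bx_{k+1},x_{k+1})+\|Pf_k\|^2\leq\sigma_k(\delta)^2\,a(Bx_k,x_k).
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k(\delta)$. Where $t\geq\delta$, we apply
(\ref{eq2.6}) with $z=tx_k$ and $h=h_k$, divide by $t$, and use
$\sigma_k(t)\leq\sigma$. Integration gives
\[
a(Bx_{k+1},x_{k+1})\leq
\sigma\big(a(Bx_k,x_k)-\|Bx_k\|^2+\eta_k\|Qh_k\|^2\big).
\]
As $\eta_k\leq\sigma$, we also have
$\|Pf_k\|^2\leq\sigma\eta_k\|Ph_k\|^2$. We add these two estimates and use
$\|h_k\|\leq\|Bx_k\|$ and $\|Bx_k\|^2\geq\delta\,a(Bx_k,x_k)$.
\end{proof}

\begin{theorem}\label{thm5.1}
Let $\lambda_1$ be isolated and $\lambda_1<\lambda(u_0)<\lambda_2$. If
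\begin{equation}\label{eq5.3}
\sum_{k=0}^\infty\;\prod_{i<k}
\bigg(1-(1-\eta_i)\,\frac{\lambda_2-\lambda_1}{\lambda_2}\bigg)^2<\infty,
\end{equation}
every admissible sequence converges to an eigenvector for $\lambda_1$. If
{\rm(\ref{eq5.3})} fails and $\dim E_1\geq 2$, there is an admissible
sequence beginning with $u_0$ that does not converge. The directions of
its projections $Pu_k$ accumulate at every point of a great circle in
$E_1$.
\end{theorem}

\begin{proof}
The terms of (\ref{eq5.3}) are the numbers $\pi_k(\delta)^2$. Suppose
first that the series converges. We divide the inequality of
Lemma~\ref{lm5.1} by $\pi_{k+1}(\delta)^2$, sum over $k\geq n$, and use
(\ref{eq5.2}) to obtain
\[
\sum_{k\geq n}\frac{\|Pf_k\|^2}{\pi_{k+1}(\delta)^2}
\leq\frac{\beta_n\|x_n\|^2}{\pi_n(\delta)^2}\leq C\,\|x_n\|^2.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{k\geq n}\|Pf_k\|\leq
\bigg(C\sum_{k>n}\pi_k(\delta)^2\bigg)^{1/2}\|x_n\|.
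\]
Since $\delta\|Qx_n\|^2\leq\beta_n\|x_n\|^2$, the quotients
$\|Qx_n\|/\|x_n\|$ tend to zero. For large $n$, the right hand side is
therefore less than $\|Px_n\|$. Thus the $Px_k$ converge to a nonzero
limit, the $Qx_k$ converge to zero, and the first assertion follows.

Now suppose that (\ref{eq5.3}) fails. Because
\[
\sum_k(1-\eta_k^2)\,\pi_k(\delta)^2\leq
\frac{2}{\delta}\sum_k\big(\pi_k(\delta)-\pi_{k+1}(\delta)\big)
\leq\frac{2}{\delta},
\]
the function $\Phi(t)=\sum\eta_k^2\pi_k(t)^2$ is infinite at $\delta$. By
monotone convergence, it tends to infinity as $t$ decreases to $\delta$.
As $\delta\in\Sigma$, there is thus a $y\in E_1^\perp$ with
\begin{equation}\label{eq5.4}
\sum_{k=0}^\infty\eta_k^2\,\|\pi_k(B)y\|^2=\infty.
\end{equation}
One can take an eigenvector for $\delta$ or, if there is none, a sum of
vectors of norm $2^{-i}$ supported in disjoint intervals on which
$\Phi\geq 4^i$. The vectors for which the series is finite form a proper
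linear subspace of $E_1^\perp$, which contains no ball. All this remains
true when finitely many tolerances are dropped. As in the proof of
Theorem~\ref{thm4.1}, the possible iterates $x_n$ fill a ball for some
$n$. After renumbering, we may hence assume that $Qx_0$ satisfies
(\ref{eq5.4}). We still have $\beta_0<\delta$ and thus $Px_0\neq 0$.

Fix an oriented plane in $E_1$ that contains $Px_0$. We rescale the
iterates in each step so that $x_k=p_k+y_k$, with $p_k$ a unit vector in
this plane and $y_k\in E_1^\perp$. Let $e_k$ arise from $p_k$ by a positive
quarter turn. By (\ref{eq5.4}) and the converse of the Cauchy--Schwarz
inequality, there are numbers $0\leq\alpha_k\leq 1$ with
\begin{equation}\label{eq5.5}
\sum_k\alpha_k^2<\infty,\qquad
\sum_k\alpha_k\eta_k\,\|\pi_k(B)y_0\|=\infty.
\end{equation}
With $\gamma_k=\eta_k\cos\alpha_k$, we choose
\[
f_k=\gamma_k(B-\beta_k)x_k+\eta_k\sin\alpha_k\;r(x_k)\,e_k.
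\]
The two terms are orthogonal, so that $\|f_k\|=\eta_kr(x_k)$. The step
rotates $p_k$ in the positive sense by an angle $\varphi_k<\pi/2$, and
\[
\tan\varphi_k=\frac{\eta_k\sin\alpha_k\;r(x_k)}{1-\gamma_k\beta_k},\qquad
y_{k+1}=\cos\varphi_k\,(I-\omega_kB)y_k,
\]
where $\omega_k=(1-\gamma_k)/(1-\gamma_k\beta_k)$ lies in $(0,1]$.

It follows that $\|y_{k+1}\|^2\leq(1-\delta\omega_k)\|y_k\|^2$. As
$\beta_k\leq\|y_k\|^2$, the series $\sum\omega_k\beta_k$ converges. As
$r(x_k)\leq\|y_k\|\leq\|y_0\|$ and $\beta_k<\delta<1$, we have
$\varphi_k=O(\alpha_k)$, so that $\sum\varphi_k^2$ converges too. The
identity $1-\omega_k=\gamma_k(1-\omega_k\beta_k)$ shows that
\[
1-\omega_kt\geq\cos\alpha_k\,(1-\omega_k\beta_k)\,\sigma_k(t),
\qquad 0\leq t\leq 1.
\]
Therefore
\[
\|y_k\|\geq c\,\|\pi_k(B)y_0\|,\qquad
c=\prod_{i=0}^\infty\cos\varphi_i\,\cos\alpha_i\,(1-\omega_i\beta_i)>0.
\]
Finally, $r(x_k)\geq\|(B-\beta_k)y_k\|\geq(\delta-\beta_0)\|y_k\|$, and
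(\ref{eq5.5}) yields $\sum\tan\varphi_k=\infty$. The angles $\varphi_k$
thus tend to zero and have an infinite sum, so that the $p_k$ accumulate
at every point of the unit circle of the plane. Since
$Pu_k=p_k/\|x_k\|_0$ and the norms $\|x_k\|_0$ are bounded above and away
from zero, the $u_k$ do not converge.
\end{proof}

The argument in \cite{Y} for the convergence of the iterates sums the
square roots of the eigenvalue errors. Theorem~\ref{thm5.1} shows that it
is enough to sum the bounds (\ref{eq5.2}) themselves, and that for a
multiple eigenvalue nothing less will do. Let, for example,
$\eta_k=1-b/k$ for large $k$, with $b>0$, and let
$\lambda_1<\lambda(u_0)<\lambda_2$. The Rayleigh quotients then always
tend to $\lambda_1$. If $\lambda_1$ is multiple, the convergence of the
iterates is guaranteed if and only if
\[
b>\frac12\,\frac{\lambda_2}{\lambda_2-\lambda_1}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

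\begin{thebibliography}{99}

\bibitem{AKSV}
Alimisis, F., Kressner, D., Shao, N., Vandereycken, B.: A preconditioned
inverse iteration with an improved convergence guarantee.
arXiv:2412.14665 (2024)

\bibitem{AKNOZ}
Argentati, M.E., Knyazev, A.V., Neymeyr, K., Ovtchinnikov, E.E., Zhou, M.:
Convergence theory for preconditioned eigenvalue solvers in a nutshell.
Found. Comput. Math. \textbf{17}, 713--727 (2017). Numbering as in
arXiv:1412.5005

\bibitem{AA}
Auscher, P., Axelsson, A.: Remarks on maximal regularity. In: Parabolic
Problems, Progr. Nonlinear Differential Equations Appl., vol.~80,
pp.~45--55. Birkh\"auser, Basel (2011)

\bibitem{DO}
D'yakonov, E., Orekhov, M.: Minimization of the computational labor in
determining the first eigenvalues of differential operators.
Math. Notes \textbf{27}, 382--391 (1980)

\bibitem{GIS}
G\'arciga Otero, R., Iusem, A.N., Svaiter, B.F.: On the need for hybrid
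steps in hybrid proximal point methods.
Oper. Res. Lett. \textbf{29}, 217--220 (2001)

\bibitem{GBR}
Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient
descent and flow. J. Mach. Learn. Res. \textbf{22} (2021).
arXiv:1908.01089

\bibitem{HHS}
Hoffmann-Ostenhof, M., Hoffmann-Ostenhof, T., Simon, B.: A multiparticle
Coulomb system with bound state at threshold.
J. Phys. A \textbf{16}, 1125--1131 (1983)

\bibitem{KN}
Knyazev, A.V., Neymeyr, K.: A geometric theory for preconditioned inverse
iteration. III. A short and sharp convergence estimate for generalized
eigenvalue problems. Linear Algebra Appl. \textbf{358}, 95--114 (2003)

\bibitem{N}
Neymeyr, K.: A geometric theory for preconditioned inverse iteration,
I and II. Linear Algebra Appl. \textbf{322}, 61--85 and 87--104 (2001)

\bibitem{R}
Rockafellar, R.T.: Monotone operators and the proximal point algorithm.
SIAM J. Control Optim. \textbf{14}, 877--898 (1976)

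\bibitem{RSZ}
Rohwedder, T., Schneider, R., Zeiser, A.: Perturbed preconditioned inverse
iteration for operator eigenvalue problems with applications to adaptive
wavelet discretization. Adv. Comput. Math. \textbf{34}, 43--66 (2011)

\bibitem{SS}
Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm.
J. Convex Anal. \textbf{6}, 59--70 (1999)

\bibitem{Y}
Yserentant, H.: A note on approximate inverse iteration.
arXiv:1611.04141 (2016)

\end{thebibliography}

\end{document}
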